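\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,dsfont,enumitem}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\addtokomafont{disposition}{\normalfont\scshape}
\numberwithin{equation}{section}

\newcommand{\R}{\mathds{R}}
\newcommand{\Rd}{\mathds{R}^{d}}
\newcommand{\PP}{\mathscr{P}_{2}(\mathds{R}^{d})}
\newcommand{\E}{\mathds{E}}
\newcommand{\lc}{\preceq_{\textnormal{c}}}
\newcommand{\MT}{\mathsf{MT}}
\newcommand{\Cpl}{\mathsf{Cpl}}
\newcommand{\Cc}{\mathcal{C}}
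\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\bary}{bary}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{\LARGE A short proof of the duality theorem\\
for \texorpdfstring{$q$}{q}-Bass martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small\noindent\textsc{Abstract.}
Given two marginals in convex order and a reference measure $q$, one may ask
which martingale coupling has the transition kernel most correlated with $q$.
Tschiderer proved that there is exactly one such coupling and that the optimal
value is the infimum of a dual problem over convex functions. We give a short
proof of this theorem. Once the martingale constraint is replaced by a Lagrange
multiplier, a classical quadratic transport problem remains, and its Kantorovich
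potentials are the required convex functions. The proof needs no weak transport
duality, no measurable selection, and not even Strassen's theorem.

\bigskip
\noindent\textit{MSC 2020 subject classifications:} Primary 60G42, 49Q22;
secondary 49N15.

\bigskip
\noindent\textit{Keywords and phrases:} martingale optimal transport,
Kantorovich duality, maximal covariance, Bass martingale
\end{abstract}

\section{Introduction}

\subsection{Martingale optimization problem}

We write $\PP$ for the probability measures on $\Rd$ with finite second moment,
$\bary(p)$ for the mean of $p\in\PP$, and $\Cpl(p,q)$ for the set of couplings
of $p$ and $q$. The maximal covariance of $p,q\in\PP$ is
\[
\MCov(p,q)\coloneqq\sup_{\eta\in\Cpl(p,q)}\int\langle y,z\rangle\,\eta(dy,dz).
\]
Suppose that $\mu,\nu\in\PP$ are in convex order, $\mu\lc\nu$; that is,
$\int f\,d\mu\leqslant\int f\,d\nu$ for every convex $f\colon\Rd\to\R$. A
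coupling $\pi(dx,dy)=\pi_x(dy)\,\mu(dx)$ of $\mu$ and $\nu$ belongs to the set
$\MT(\mu,\nu)$ of martingale transports if $\bary(\pi_x)=x$ for $\mu$-a.e.\ $x$.
For a reference measure $q\in\PP$, Tschiderer \cite{Tsc24} studied the problem
\begin{equation}\label{primal}
P^{q}(\mu,\nu)\coloneqq\sup_{\pi\in\MT(\mu,\nu)}J(\pi),
\qquad
J(\pi)\coloneqq\int\MCov(\pi_x,q)\,\mu(dx).
\end{equation}
For standard Gaussian $q$ this is the static form of the martingale
Benamou--Brenier problem \cite{BVBHK20}.

\subsection{Dual formulation}

Functions are tacitly Borel measurable. For a proper convex function
$\psi\colon\Rd\to(-\infty,+\infty]$ we set
\[
\psi^{*}(b)\coloneqq\sup_{y\in\Rd}\big(\langle b,y\rangle-\psi(y)\big),
\qquad
(\psi^{*}\star q)(a)\coloneqq\int\psi^{*}(a+z)\,q(dz),
\qquad
\psi^{C}\coloneqq(\psi^{*}\star q)^{*}.
\]
The integral exists in $(-\infty,+\infty]$ because $\psi^*$ has an affine
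minorant. We denote by $\Cc$ the class of convex functions
$\psi\colon\Rd\to\R$ for which $\psi-\frac12|\cdot|^2$ is bounded. A set is
called small if its Hausdorff dimension is at most $d-1$.

The purpose of this note is to give a simple proof of the following result,
which is \cite[Theorem 1.1]{Tsc24}.

\begin{theorem}\label{main}
Let $\mu,\nu,q\in\PP$, where $\mu\lc\nu$ and $q$ vanishes on small sets. Then
problem \eqref{primal} has exactly one optimizer, and $P^q(\mu,\nu)$ is a real
number which coincides with
\begin{equation}\label{dual}
D^{q}(\mu,\nu)\coloneqq
\inf_{\substack{\psi\in L^{1}(\nu),\\ \psi\textnormal{ convex}}}\Dd(\psi),
\qquad
\Dd(\psi)\coloneqq\int\psi\,d\nu-\int(\psi^{*}\star q)^{*}\,d\mu.
\end{equation}
The infimum does not change if $\psi$ is restricted to $\Cc$.
\end{theorem}

By the last assertion, which slightly sharpens \cite[Proposition 2.7]{Tsc24},
it does not matter whether the value $+\infty$ is allowed for $\psi$ in
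\eqref{dual}.

The proof in \cite{Tsc24} dualizes the marginal constraint. It starts from the
existence and duality theorems for weak transport in \cite{BVBP19}. A
measurable selection argument then shows that the dual variables may be taken
convex. A second selection argument and the Fenchel--Moreau theorem identify
the abstract transform of weak transport with $(\psi^*\star q)^*$. Finally, the
class of dual variables is enlarged.

We keep the marginals fixed and dualize the martingale constraint. Let
$X\sim\mu$ and $Z\sim q$ be independent, and let $Y\sim\nu$. With a multiplier
$h$, the Lagrangian for maximizing $\E\langle Y,Z\rangle$ subject to
$\E[Y\,|\,X]=X$ is
\begin{equation}\label{idea}
\E\big[\langle Y,Z\rangle+\langle h(X),Y-X\rangle\big]
=\E\langle h(X)+Z,Y\rangle-\E\langle h(X),X\rangle.
\end{equation}
The last term and the law of $h(X)+Z$ do not depend on how $Y$ is coupled to
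$(X,Z)$. Maximizing \eqref{idea} is therefore an ordinary quadratic transport
problem. Its potentials $\psi$ are convex from the outset, averaging over $Z$
produces $\psi^*\star q$, and minimizing over $h(x)$ produces the outer
conjugate. None of the four steps above is needed. From transport theory we
use only the classical Kantorovich duality and, for uniqueness, Brenier's
theorem. Both are also used in \cite{Tsc24}.

\subsection{\texorpdfstring{$q$}{q}-Bass martingales}

A second result of \cite{Tsc24} builds martingale transports from gradients of
convex functions. We recall its setting, writing $T(\rho)$ for the image of a
measure $\rho$ under a map $T$.

\begin{definition}[{\cite[Definition 1.4]{Tsc24}}]\label{generating}
Let $\mu,q\in\PP$, with $q$ vanishing on small sets. A convex function
$v\colon\Rd\to\R$ is \textit{$q$-Bass martingale generating} for $\mu$ if
\begin{enumerate}[label=(\roman*)]
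\item $\mu$ is concentrated on $\interior(\dom v^*)$;
\item $v\star q$ is finite and strictly convex, with gradient $(\nabla v)\star q$;
\item $\nu\coloneqq\nabla v(\alpha*q)$ lies in $\PP$, where
$\alpha\coloneqq\nabla(v\star q)^*(\mu)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{bass}
Let $v,\alpha,\nu$ be as in Definition \ref{generating}.
\begin{enumerate}[label=(\arabic*)]
\item The pair $(v,\alpha)$ is a $q$-Bass martingale from $\mu$ to $\nu$, which
means that $(\nabla v\star q)(\alpha)=\mu$ and $\nabla v(\alpha*q)=\nu$. The
kernel $\hat\pi_x\coloneqq\nabla v\big(\nabla(v\star q)^*(x)+\,\cdot\,\big)(q)$
defines an element $\hat\pi$ of $\MT(\mu,\nu)$.
\item If $v^*\in L^1(\nu)$, then $\hat\pi$ is the optimizer of \eqref{primal}
and $v^*$ attains the infimum in \eqref{dual}.
\end{enumerate}
\end{proposition}

This follows quickly from our weak duality lemma; see Section \ref{sec:bass}.
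It plays no role in the proof of Theorem \ref{main}.

\begin{remark}
In \cite[Theorem 1.5]{Tsc24}, optimality is asserted without the assumption
$v^*\in L^1(\nu)$. We do not prove that version, and in fact some additional
assumption is necessary. For Gaussian $q$ and $d\geqslant2$, Beiglb\"ock,
Hasenbichler and Pammer \cite[Theorem 1.1]{BHP26} construct a Bass martingale
that is not optimal, and its potential satisfies (i)--(iii) by
\cite[Proposition 2.1]{BHP26}. Theorem \ref{main} involves only integrable
potentials and is not affected.\hfill$\diamond$
\end{remark}

\subsection{Related literature}

The Gaussian case of Theorem \ref{main} is due to Backhoff-Veraguas,
Beiglb\"ock, Schachermayer and Tschiderer \cite[Theorem 1.4]{BVBST23}, and
\cite{Tsc24} follows their method. It rests on the theory of weak transport
\cite{GRST17,BVBP19}, in which convexity of dual potentials is treated in
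general by Pramenkovi\'c \cite{Pra25}. Marini \cite{Mar26} extends the duality
to state-dependent reference measures. For the existence of $q$-Bass
martingales with given marginals, see \cite{AM26a,AM26b}.

The ingredients of our argument have precedents. Beiglb\"ock,
Henry-Labord\`ere and Penkner \cite{BHLP13} combine a minimax theorem with
Kantorovich duality to obtain duality for martingale transport with linear
costs. Conditional maximal covariances are linearized by an independent
reference variable in vector quantile regression \cite{CCG16}. For Gaussian
$q$, the maximum of \eqref{idea} is the Bass functional of \cite{BVST23}, in
the lifted form studied in \cite{BVPS24}.

The closest earlier argument is that of Backhoff, Beiglb\"ock, Bifronte and Ley
\cite[Lemma 2.3]{BBBL26}. For Gaussian $q$, they use Kantorovich duality to
show that the infimum of the Bass functional equals the dual value
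\eqref{dual}. The computation in our Lemma \ref{classical} is one half of
theirs. To pass from there to the primal value, they invoke the duality
theorem. What we add is a direct passage to the primal problem, which turns
this computation into a proof of the duality theorem itself, including primal
attainment.

\section{Proof of the duality result}

Let $\mu,\nu,q$ be as in Theorem \ref{main}, and put
\[
D_0\coloneqq\inf_{\psi\in\Cc}\Dd(\psi).
\]
We use two textbook results.

\smallskip
\noindent\textit{Kantorovich duality.} For every $\rho\in\PP$,
\begin{equation}\label{kantorovich}
\MCov(\rho,\nu)=\inf_{\psi\in\Cc}\Big(\int\psi\,d\nu+\int\psi^*\,d\rho\Big).
\end{equation}
Indeed, \cite[Theorem 1.3]{Vil03}, with cost $\frac12|b-y|^2$ and bounded
continuous potentials, expresses $\MCov(\rho,\nu)$ as the infimum of
$\int f\,d\nu+\int g\,d\rho$ over continuous $f,g$ that differ from
$\frac12|\cdot|^2$ by bounded functions and satisfy
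$f(y)+g(b)\geqslant\langle b,y\rangle$. For such a pair, $\psi\coloneqq g^*$
lies in $\Cc$, with $\psi\leqslant f$ and $\psi^*\leqslant g$. Conversely,
$(\psi,\psi^*)$ is such a pair for every $\psi\in\Cc$.

\smallskip
\noindent\textit{Brenier's theorem} \cite[Theorem 2.12]{Vil03}. For every
$p\in\PP$, exactly one coupling attains $\MCov(p,q)$, and it has the form
$\delta_{T(z)}(dy)\,q(dz)$ for a map $T$.

\subsection{Weak duality}

\begin{lemma}\label{weak}
Let $\psi\colon\Rd\to(-\infty,+\infty]$ be proper and convex.
\begin{enumerate}[label=(\roman*)]
\item If $p\in\PP$ has barycenter $x$ and $\psi\in L^1(p)$, then
\begin{equation}\label{pointwise}
\psi^C(x)\leqslant\int\psi\,dp-\MCov(p,q).
\end{equation}
\item If $\psi\in L^1(\nu)$ and $\pi\in\MT(\mu,\nu)$, then $\Dd(\psi)$ is well
defined and $J(\pi)\leqslant\Dd(\psi)$.
\item If $\psi\in\Cc$, then $\Dd(\psi)$ is well defined and
$\Dd(\psi)\geqslant\langle\bary(\mu),\bary(q)\rangle$.
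\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $a\in\Rd$, integrate the Fenchel--Young inequality
\begin{equation}\label{fenchel}
\langle a,y\rangle+\langle y,z\rangle\leqslant\psi(y)+\psi^*(a+z)
\end{equation}
against a coupling of $p$ and $q$, and maximize over couplings. This gives
\[
\langle a,x\rangle-(\psi^*\star q)(a)\leqslant\int\psi\,dp-\MCov(p,q).
\]
Now take the supremum over $a$.

(ii) Apply \eqref{pointwise} with $p=\pi_x$ and integrate against $\mu$. The
right-hand side is $\mu$-integrable, since $\psi\in L^1(\nu)$ and
$2|\MCov(\pi_x,q)|\leqslant\int|y|^2\,d\pi_x+\int|z|^2\,dq$.

(iii) With $p=\delta_x$, inequality \eqref{pointwise} reads
$\psi^C(x)\leqslant\psi(x)-\langle x,\bary(q)\rangle$. Integrate against $\mu$
and use $\int\psi\,d\mu\leqslant\int\psi\,d\nu$.
\end{proof}

\subsection{Reduction to classical optimal transport}

Let $X,Y,Z$ be the coordinate maps on $(\Rd)^3$. Denote by $\Gamma$ the set of
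probability measures $\kappa$ on $(\Rd)^3$ under which
\[
(X,Z)\sim\mu\otimes q\qquad\text{and}\qquad Y\sim\nu.
\]
This set is non-empty, convex, weakly closed and tight, hence weakly compact.
Let $\Hh$ be the vector space of bounded continuous maps $h\colon\Rd\to\Rd$,
and define
\[
L_h(\kappa)\coloneqq
\E_\kappa\big[\langle Y,Z\rangle+\langle h(X),Y-X\rangle\big],
\qquad h\in\Hh,\ \kappa\in\Gamma.
\]
This expression is affine in $h$ and affine in $\kappa$. The integrand is
continuous and bounded by a multiple of $1+|X|^2+|Y|^2+|Z|^2$. The latter is
uniformly integrable over $\Gamma$, because each coordinate has a fixed law in
$\PP$. Hence $L_h$ is weakly continuous on $\Gamma$.

\begin{lemma}\label{classical}
For every $h\in\Hh$ we have $\max_{\Gamma}L_h\geqslant D_0$.
\end{lemma}

\begin{proof}
Let $\rho\in\PP$ be the law of $h(X)+Z$, which is the same for all
$\kappa\in\Gamma$. Given $\eta(db,dy)=\eta_b(dy)\,\rho(db)$ in
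$\Cpl(\rho,\nu)$, the measure
\[
\kappa(dx,dy,dz)\coloneqq\eta_{h(x)+z}(dy)\,\mu(dx)\,q(dz)
\]
lies in $\Gamma$, and under it $(h(X)+Z,Y)\sim\eta$. By \eqref{idea} and
\eqref{kantorovich}, it follows that
\begin{align*}
\max_\Gamma L_h
&\geqslant\MCov(\rho,\nu)-\int\langle h(x),x\rangle\,\mu(dx)\\
&=\inf_{\psi\in\Cc}\bigg(\int\psi\,d\nu
+\int\Big((\psi^*\star q)\big(h(x)\big)-\langle h(x),x\rangle\Big)\,\mu(dx)\bigg).
\end{align*}
The last integrand is at least $-\psi^C(x)$, by the definition of the convex
conjugate.
\end{proof}

Lemma \ref{weak}(iii) and Lemma \ref{classical} show that $D_0$ is finite.
Next we show that a single $\kappa$ works for all $h$. This is a special case
of the minimax theorem \cite{Fan53}, and we include the classical
least-squares argument.

\begin{lemma}\label{minimax}
There is $\hat\kappa\in\Gamma$ such that $L_h(\hat\kappa)\geqslant D_0$ for all
$h\in\Hh$.
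\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many $h_1,\dots,h_n\in\Hh$. Let
$\kappa$ minimize $\sum_i\big((D_0-L_{h_i})^+\big)^2$ over $\Gamma$, and set
$\lambda_i\coloneqq(D_0-L_{h_i}(\kappa))^+$. We claim that all $\lambda_i$
vanish. Differentiating along the segment from $\kappa$ to any
$\kappa'\in\Gamma$ gives
\[
\sum_i\lambda_i\big(L_{h_i}(\kappa')-L_{h_i}(\kappa)\big)\leqslant0.
\]
If $s\coloneqq\sum_i\lambda_i>0$, this says that $\kappa$ maximizes $L_h$ for
$h\coloneqq\sum_i\lambda_ih_i/s$. Lemma \ref{classical} then yields
\[
0\geqslant s\big(D_0-L_h(\kappa)\big)
=\sum_i\lambda_i\big(D_0-L_{h_i}(\kappa)\big)=\sum_i\lambda_i^2>0,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem \texorpdfstring{\ref{main}}{1.1}}

\begin{proof}[Existence and duality]
Take $\hat\kappa$ from Lemma \ref{minimax}, and let $\hat\pi$ be the law of
$(X,Y)$ under $\hat\kappa$. The linear functional
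$h\mapsto\E_{\hat\kappa}\langle h(X),Y-X\rangle$ on $\Hh$ is bounded below by
the real number $D_0-L_0(\hat\kappa)$, so it vanishes identically. Thus
$\E_{\hat\kappa}[Y\,|\,X]=X$, that is, $\hat\pi\in\MT(\mu,\nu)$.

Since $Z$ is independent of $X$, the conditional law of $(Y,Z)$ given $X=x$ is
a coupling of $\hat\pi_x$ and $q$ for $\mu$-a.e.\ $x$. Hence
$\E_{\hat\kappa}\langle Y,Z\rangle\leqslant J(\hat\pi)$. Using Lemma
\ref{minimax} with $h=0$, Lemma \ref{weak}(ii), and $\Cc\subseteq L^1(\nu)$, we
obtain
\[
D_0\leqslant\E_{\hat\kappa}\langle Y,Z\rangle\leqslant J(\hat\pi)
\leqslant P^q(\mu,\nu)\leqslant D^q(\mu,\nu)\leqslant D_0.
\]
All these quantities are therefore equal and finite, and $\hat\pi$ is optimal.
\end{proof}

\begin{proof}[Uniqueness]
As in \cite{BVBHK20,Tsc24}, this is a consequence of strict concavity. Let
$p\neq p'$ in $\PP$, with Brenier maps $T,T'$ from $q$. These maps differ on a
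set of positive $q$-measure. So the coupling
$\frac12(\delta_{T(z)}+\delta_{T'(z)})(dy)\,q(dz)$ of $\frac12(p+p')$ and $q$
is not induced by a map, and by Brenier's theorem it is not optimal. In other
words,
\[
\tfrac12\MCov(p,q)+\tfrac12\MCov(p',q)<\MCov\big(\tfrac12(p+p'),q\big).
\]
If $\pi\neq\pi'$ were two optimizers, then $\pi_x\neq\pi'_x$ on a set of
positive $\mu$-measure. The martingale transport $\frac12(\pi+\pi')$ would then
have a value strictly larger than $P^q(\mu,\nu)$, which is impossible.
\end{proof}

\begin{remark}
The assumption on small sets was used only for uniqueness, and the convex order
only in Lemma \ref{weak}(iii). We did not assume that $\MT(\mu,\nu)$ is
non-empty, so the proof also recovers Strassen's theorem \cite{Str65} for
marginals in $\PP$.\hfill$\diamond$
\end{remark}

\section{Optimality of \texorpdfstring{$q$}{q}-Bass martingales}\label{sec:bass}

Part (1) below follows \cite{Tsc24}. Part (2) is the usual verification
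argument, given for Gaussian $q$ in \cite[Propositions 2.1 and 2.2]{BHP26}.

\begin{proof}[Proof of Proposition \ref{bass}]
(1) Put $\psi\coloneqq v^*$, so that $\psi^*=v$ and $\psi^C=(v\star q)^*$. The
function $v\star q$ is finite, differentiable and strictly convex on $\Rd$. By
\cite[Theorem 26.5]{Roc70}, its gradient is a bijection from $\Rd$ onto
$\interior(\dom\psi^C)$, with inverse $\nabla\psi^C$. Taking $p=\delta_x$ in
\eqref{pointwise} shows that $\dom\psi\subseteq\dom\psi^C$. Hence
$a(x)\coloneqq\nabla\psi^C(x)$ is defined for $\mu$-a.e.\ $x$, and
\[
\bary(\hat\pi_x)=(\nabla v\star q)\big(a(x)\big)=x.
\]
As $\alpha=a(\mu)$, we get $(\nabla v\star q)(\alpha)=\mu$. The second marginal
of $\hat\pi$ is $\nabla v(\alpha*q)=\nu$. Thus $\hat\pi\in\MT(\mu,\nu)$, and
$\mu\lc\nu$ by Jensen's inequality.

(2) For $a=a(x)$ and $y=\nabla v(a(x)+z)$, equality holds in \eqref{fenchel}.
Moreover, $\psi^C(x)=\langle a(x),x\rangle-(v\star q)(a(x))$. Integrating
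against $q$ gives, for $\mu$-a.e.\ $x$,
\[
\int\psi\,d\hat\pi_x-\psi^C(x)
=\int\big\langle\nabla v(a(x)+z),z\big\rangle\,q(dz)
\leqslant\MCov(\hat\pi_x,q).
\]
Since $\psi\in L^1(\nu)$, integrating against $\mu$ yields
$\Dd(\psi)\leqslant J(\hat\pi)$. By Theorem \ref{main}, $\psi$ is a dual
optimizer and $\hat\pi$ is the unique primal optimizer.
\end{proof}

\end{document}
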